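# Recovering the Manifold and the Obstacles from the Minimal Action in Variational Obstacle Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the optimal costs of variational obstacle avoidance, observed in one place, determine the Riemannian manifold and the artificial potential everywhere. We prove that on a compact manifold, the minimal action between tangent vectors over an arbitrarily small open set determines both, up to isometry. Nothing is assumed about curvature, convexity, trapping or conjugate points. For nonpositively curved manifolds that are compact or simply connected, the costs of loops at a single point suffice. Finally, every complete connected manifold, and its potential up to a constant, is determined by the bi-exponential map over an arbitrarily small open set.

## 1 Introduction

Riemannian cubic polynomials are the critical points of the total squared covariant acceleration among curves with prescribed end positions and velocities. They were introduced for interpolation and path planning in [13]. Their existence theory is developed in [7], their bi-Jacobi fields and biconjugate points in [3], and their bi-exponential map in [4]. Obstacles are modelled by adding an artificial potential to the action [2]. Goodman [8] extended bi-Jacobi fields, biconjugate points and the bi-exponential map to this setting, and used them to study minimizers.

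In these works the metric and the potential are given. We consider the reverse question, which to our knowledge has not been posed: *can an observer who only knows the optimal costs of manoeuvres beginning and ending nearby determine the whole space and its obstacles?* For geodesics, the analogous questions are boundary and lens rigidity [11]. These have positive answers for simple surfaces [16], in higher dimensions under a convex foliation condition [17], and for certain non-convex manifolds [9], but geodesic data do not determine the metric in general (cf. [6]). Potentials of mechanical systems have been recovered from high-energy scattering [15] and, under simplicity assumptions, from the boundary action [1, 12]. Other data known to determine metrics come from partial differential equations, such as waves observed on an open set [10] and areas of minimal surfaces [5]. The minimal action of cubics contains the lens data, and it also records the cost of changing speed along a geodesic. We show that this additional information removes the geometric restrictions.

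Our contributions are the following. (i) Theorem 3.8 shows that the minimal action over a non-empty open set $U$ determines the manifold and the potential whenever the complement of $U$ has finite volume, and also on Hadamard manifolds. The competing manifold is only assumed complete and connected. (ii) Theorem 3.9 shows that the bi-exponential map over $U$ determines every complete connected manifold, and the potential up to a constant. (iii) Theorem 3.12 shows that in nonpositive curvature, $U$ can be replaced by one point if the manifold is compact or simply connected, although in the latter case no geodesic ever returns to that point. (iv) Corollary 3.13 gives an explicit formula for the potential on a Hadamard manifold.

The proofs adapt several classical ideas. These are the differentiation of a minimal action to obtain endpoint data [11], the high-speed limit [15], Abel inversion at a turning point as used by Herglotz and Wiechert–Zoeppritz, an integral identity comparing two systems in the spirit of Stefanov–Uhlmann (see [17] for both), and the Cartan–Ambrose–Hicks continuation of isometries.

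## 2 Riemannian Manifolds

Throughout, $(Q,g)$ is a smooth, complete, connected Riemannian manifold of dimension $n$ without boundary, and $g=\langle\cdot,\cdot\rangle$. We write $D$ for the Levi-Civita covariant derivative along a curve, and $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$.

Let $\gamma(s)$ be a unit-speed geodesic. A parallel orthonormal frame identifies vector fields along $\gamma$ with $\mathbb R^n$-valued functions, and $X\mapsto R(X,\gamma')\gamma'$ with a symmetric matrix $K(s)$. *Jacobi fields* are the solutions of $Y''+KY=0$. Primes denote derivatives in $s$, and dots denote derivatives in time $t$.

If the sectional curvature is nonpositive, then $K\le0$ and $\|Y\|^2$ is convex for every Jacobi field $Y$. In that case a Jacobi field can be prescribed arbitrarily and uniquely at two parameter values, $\exp_p$ is the universal covering, and $\exp_p^*g$ dominates the Euclidean metric of $T_pQ$. If $Q$ is also simply connected, it is a *Hadamard manifold*, and $d(p,\cdot)$ is convex and smooth away from $p$.

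For $\xi,\eta\in TQ$, let $\Omega^T_{\xi,\eta}$ be the set of piecewise smooth $C^1$ curves $q:[0,T]\to Q$ with $\dot q(0)=\xi$ and $\dot q(T)=\eta$. A tangent vector is understood to include its base point. The *jet* of a smooth curve is $\hat q=(\dot q,D\dot q,D^2\dot q)$.

We use the standard compactness property of the direct method (see [7]). If the end velocities of curves $q_k$ converge and $\int\|D\dot q_k\|^2dt$ is bounded, then their speeds are bounded. A subsequence therefore converges in $C^1$ and weakly in $H^2$, and the integral is lower semicontinuous along it. Minimizers among $H^2$ curves are smooth, so enlarging $\Omega^T_{\xi,\eta}$ to such curves changes nothing.

## 3 The Inverse Problem for Variational Obstacle Avoidance

Let $V:Q\to[0,\infty)$ be a smooth artificial potential. The *action* and the *minimal action* are
$$J(q)=\int_0^T\Big(\tfrac12\|D\dot q\|^2+V(q)\Big)dt,\qquad S_T(\xi,\eta)=\min_{\Omega^T_{\xi,\eta}}J .$$
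The minimum is attained, and minimizers are smooth solutions of the Euler–Lagrange equation (see [2] and [8, Proposition 1 and Theorem 3.10]). Fix any $T_0>0$.

**Inverse obstacle avoidance problem:** Given a subset $U\subset Q$, recover $(Q,g,V)$ from the values $S_T(\xi,\eta)$ with $0<T<T_0$ and $\xi,\eta$ based in $U$.

It is convenient to rescale time. For $\epsilon\ge0$, let $J^\epsilon$ be the action on $[0,1]$ with potential $\epsilon V$. Let $c^\epsilon(\xi,\eta)$ be its minimum, and put $c=c^0$. Then
$$c^{T^4}(\xi,\eta)=T^3S_T(\xi/T,\eta/T),\tag{1}$$
so the data give $c^\epsilon$ over $U$ for small $\epsilon>0$. The Euler–Lagrange equation of $J^\epsilon$ is
$$D^3\dot q+R(D\dot q,\dot q)\dot q+\epsilon\operatorname{grad}V(q)=0.\tag{2}$$
Its solutions are called *cubics* when $\epsilon=0$, and *modified cubics* when $\epsilon=1$. We denote by $\Phi:\hat q(0)\mapsto\hat q(1)$ the time-one map for cubics, which is defined on an open set of jets.

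A *bi-Jacobi field* is a solution of the linearized equation along a cubic. Two times are *biconjugate* if some nonzero bi-Jacobi field $X$ has $X=DX=0$ at both. For a variation of a cubic with variational field $X$ and free ends, the first variation is
$$\delta J^0=\big[\langle D\dot q,DX\rangle-\langle D^2\dot q,X\rangle\big]_0^1.\tag{3}$$

### 3.1 Regular minimizers

We first describe what the minimal action reveals about the curves that realize it.

**Definition 3.1.** A cubic $q:[0,1]\to Q$ is a *regular minimizer* if it is the only global minimizer of $J^0$ with its end velocities, and $0,1$ are not biconjugate along it.

**Lemma 3.2.** *Let $q$ minimize $J^0$ on $\Omega^1_{\xi,\eta}$.*

*(a) We have $c^\epsilon(\xi,\eta)\to c(\xi,\eta)$ as $\epsilon\downarrow0$. If $q$ is the only minimizer, then*
$$\lim_{\epsilon\downarrow0}\frac{c^\epsilon(\xi,\eta)-c(\xi,\eta)}{\epsilon}=\int_0^1V(q)\,dt.$$

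*(b) If $c$ is differentiable at $(\xi,\eta)$, its differential is given by (3). It therefore determines $\hat q(0)$ and $\hat q(1)$, and $q$ is the only minimizer.*

*(c) If $q$ is regular, then $c$ is smooth near $(\xi,\eta)$, and every cubic with initial jet close enough to $\hat q(0)$ is a regular minimizer.*

*Proof:* (a) If $q_\epsilon$ minimizes $J^\epsilon$, then
$$\epsilon\int_0^1V(q_\epsilon)\,dt\le c^\epsilon-c\le\epsilon\int_0^1V(q)\,dt.$$
Hence $c^\epsilon\to c$ and $J^0(q_\epsilon)\to c$. If $q$ is the only minimizer, compactness gives $q_\epsilon\to q$ uniformly, and the formula follows.

(b) By modifying $q$ near its ends, we obtain curves $q_{\xi',\eta'}\in\Omega^1_{\xi',\eta'}$ that depend smoothly on $(\xi',\eta')$ near $(\xi,\eta)$, with $q_{\xi,\eta}=q$. The smooth function $J^0(q_{\xi',\eta'})$ touches $c$ from above at $(\xi,\eta)$, so the two differentials agree. The end values of $X$ and $DX$ in (3) are arbitrary, so both jets are determined.

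(c) Since $0,1$ are not biconjugate, the map sending the initial jet of a cubic to its pair of end velocities is a diffeomorphism near $\hat q(0)$. It thus suffices to show that $\hat q_k(0)\to\hat q(0)$ whenever $q_k$ are minimizers whose end velocities tend to $(\xi,\eta)$.

The curves built in (b) give $\limsup J^0(q_k)\le c(\xi,\eta)$. By compactness and uniqueness, $q_k\to q$ in $C^1$ and weakly in $H^2$. In parallel frames, $A_k=D\dot q_k$ is bounded in $L^2$, and (2) gives $\|\ddot A_k\|\le C\|A_k\|$. So $A_k$ is bounded in $H^2$, and it converges in $C^1$ to its weak limit $D\dot q$. $\square$

### 3.2 Bi-Jacobi fields along reparametrized geodesics

Let $\gamma$ be a unit-speed geodesic and $s(t)$ a polynomial of degree at most three. Write $v=\dot s$, $a=\dot v$ and $j=\dot a$. Then $q=\gamma\circ s$ is a cubic.

Consider a family $q_r$ of solutions of (2) with $q_0=q$ and $\epsilon=\lambda r$. Let $X=\partial_rq_r$, and let $W,B,P$ be the covariant $r$-derivatives of $\dot q_r,D\dot q_r,D^2\dot q_r$, all at $r=0$. Commuting the derivatives in $r$ and $t$ produces the operator $R(X,\dot q)$. Since $D\dot q=a\gamma'$ and $\dot q=v\gamma'$ are collinear, the $r$-derivative of $R(D\dot q_r,\dot q_r)\dot q_r$ reduces to
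$$R(B,\dot q)\dot q+R(D\dot q,W)\dot q=v^2KB-avKW.$$
We obtain, with $K=K(s(t))$,
$$\begin{aligned}\dot X&=W,&\qquad \dot W&=B-v^2KX,\\ \dot B&=P-avKX,&\dot P&=-vK(vB-aW+jX)-\lambda\operatorname{grad}V.\end{aligned}\tag{4}$$
For $\lambda=0$, this is the bi-Jacobi equation written as a first-order system. Bi-Jacobi fields along geodesics of constant speed are studied in [14]. The next lemma allows the speed to vary and to change sign.

**Lemma 3.3.** *Let $X$ be a bi-Jacobi field along $\gamma\circ s$, and let $Z$ be a Jacobi field along $\gamma$.*

*(a) There is a Jacobi field $Y$, said to be associated with $X$, such that $Y(s(t))=vB-aW+jX$ and $Y'(s(t))=P$.*

*(b) $Z\circ s$ is a bi-Jacobi field.*

*(c) If $j=0$, then, with Jacobi fields evaluated at $s(t)$,*
$$\frac{d}{dt}\big(\langle B,Z\rangle-a\langle X,Z'\rangle\big)=\langle Y,Z\rangle',\tag{5}$$
$$\frac{d}{dt}\Big(\frac{\langle W,Z\rangle}{v}-\langle X,Z'\rangle\Big)=\frac{\langle Y,Z\rangle}{v^2}\qquad\text{where }v\ne0.\tag{6}$$

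*Proof:* By (4), $y=vB-aW+jX$ satisfies $\dot y=vP$ and $\dot P=-vKy$. The pair $(Y\circ s,Y'\circ s)$ solves the same linear system for every Jacobi field $Y$. Matching initial values proves (a). For (b), the quadruple $(Z,vZ',aZ',jZ')$ solves (4).

In (c), the terms containing $K$ cancel by symmetry. What remains of the left side of (5) is $\langle P,Z\rangle+\langle vB-aW,Z'\rangle$. What remains of the left side of (6) is $v^{-2}\langle vB-aW,Z\rangle$. $\square$

Two families of parametrizations will serve as probes.

**Definition 3.4.** Let $L>0$. The cubic $\gamma\circ s$ on $[0,1]$ is a *transit* of length $L$ if $s=Lt+\frac a2t(t-1)$ with $|a|<2L$. It is a *round trip* of depth $L$ if $s=4Lt(1-t)$.

**Proposition 3.5.** *Every transit is a regular minimizer. On a Hadamard manifold, so is every round trip.*

*Proof:* Consider a transit. It has $v>0$ and action $a^2/2$. Any curve $q$ with the same end velocities satisfies
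$$2J^0(q)\ge\int_0^1\Big(\frac d{dt}\|\dot q\|\Big)^2dt\ge(v(1)-v(0))^2=a^2.$$
Equality forces $\|\dot q\|=v$, with $D\dot q$ collinear to $\dot q$. Thus $q$ is the transit. If a bi-Jacobi field has $X=W=0$ at both ends, integrating (6) with $Z=Y$ gives $Y=0$. Then $B(0)=P(0)=0$, so $X=0$.

Now consider a round trip from $p$ in a Hadamard manifold. With $\mu=4L$, its action is $2\mu^2$. Let $q$ be a minimizer with the same end velocities, and put $\rho=d(p,q)$. The functions $(d(p,\cdot)^2+\delta^2)^{1/2}$ are smooth, convex and $1$-Lipschitz, so their second derivatives along $q$ are at least $-\|D\dot q\|$. Letting $\delta\to0$, we find that
$$\rho(t)+\int_0^t(t-\tau)\|D\dot q(\tau)\|\,d\tau$$
is convex. Since $\dot\rho(0+)=\mu$ and $\dot\rho(1-)=-\mu$, this gives $\int_0^1\|D\dot q\|dt\ge2\mu$, and hence $J^0(q)\ge2\mu^2$.

Equality must hold. So $\|D\dot q\|\equiv2\mu$, the convex function is affine, and $\rho=\mu t(1-t)$. On $(0,1)$ we have $-2\mu=\ddot\rho\ge\langle\operatorname{grad}d(p,\cdot),D\dot q\rangle$, which forces $D\dot q=-2\mu\operatorname{grad}d(p,\cdot)$. Integration gives $\|\dot q\|^2=\mu^2-4\mu\rho=\dot\rho^2$. The motion is therefore radial, and $q$ is the round trip.

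Finally, suppose that a bi-Jacobi field along the round trip has $X=W=0$ at both ends. Then $B(0)=-B(1)=Y(0)/4L$. Integrating (5), we get $G(Y,Z)=0$ for every Jacobi field $Z$, where
$$G(Y,Z)=\frac{\langle Y,Z\rangle(0)}{\sqrt L}+\int_0^L\frac{\langle Y,Z\rangle'(s)}{\sqrt{L-s}}\,ds.$$
On $\{Z(0)=0\}$, this symmetric form is positive definite, because $\|Z\|^2$ is convex. On $\{Z(L)=0\}$, integration by parts gives $G(Z,Z)=-\frac12\int_0^L\|Z\|^2(L-s)^{-3/2}ds$, so it is negative definite. Both subspaces have dimension $n$, so $G$ is nondegenerate. Hence $Y=0$, and $X=0$ as before. $\square$

Transits thus minimize however long they are, even if $\gamma$ has conjugate points. Moreover, time averages along either family determine a function on $\gamma$.

**Lemma 3.6.** *Let $f:[0,\infty)\to\mathbb R$ be continuous.*

*(a) Fix $L>0$ and $m\in\{0,2\}$. If $\int_0^1f(s(t))\,v^{-m}dt=0$ for all transits of length $L$, then $f=0$ on $[0,L]$.*

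*(b) If $\int_0^1f(s(t))\,dt=0$ for round trips of all depths, then $f=0$.*

*Proof:* (a) We have $v^2=v(0)^2(1+bs)$, where $b=2a/v(0)^2$ covers a neighborhood of $0$. So $\int_0^Lf(s)(1+bs)^{-(m+1)/2}ds=0$ for small $b$. Expanding in $b$ shows that all moments of $f$ on $[0,L]$ vanish.

(b) The integral equals $h(L)/(2\sqrt L)$, where $h(L)=\int_0^Lf(s)(L-s)^{-1/2}ds$. The claim follows from Abel's formula
$$\int_0^r\frac{h(L)}{\sqrt{r-L}}\,dL=\pi\int_0^rf(s)\,ds.\qquad\square\tag{7}$$

### 3.3 Recovery from an open set

We now compare two systems $(Q_i,g_i,V_i)$, $i=1,2$. Suppose that non-empty open subsets of $Q_1$ and $Q_2$ are identified by an isometry, and call both $U$. We say that the systems have the *same returns* if, for all $\xi,\eta\in TU$, the time-one geodesic flow takes $\xi$ to $\eta$ in $Q_1$ exactly when it does in $Q_2$. By scaling, this then holds for all positive times.

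**Proposition 3.7.** *Suppose that the systems have the same returns, and that one of the following holds.*

*(a) $Q_1\setminus U$ has finite volume, and $\Phi_1=\Phi_2$ near the initial jet of each transit with both ends in $U$.*

*(b) $\Phi_1=\Phi_2$ near the initial jet of each round trip starting in $U$.*

*Then the identity of $U$ extends to an isometry $Q_1\to Q_2$.*

*Proof:* *Step 1: recurrence.* In case (a), almost every unit-speed geodesic from $U$ returns to $U$ at arbitrarily large times. To see this, let $\varphi$ be the time-one geodesic flow of $Q_1$. Let $\mathcal N$ be the set of unit vectors $e$ over $U$ with $\varphi^ke\notin TU$ for all $k\ge1$. The sets $\varphi^k\mathcal N$, $k\ge1$, are disjoint, have equal Liouville measure, and lie over $Q_1\setminus U$. So $\mathcal N$ is null, and so is $\bigcup_{k\ge0}\varphi^{-k}\mathcal N$, which contains all the exceptional vectors.

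*Step 2: Jacobi fields.* Let $\gamma_1,\gamma_2$ be geodesics with the same initial unit vector over $U$. Let $Y_i,Z_i$ be Jacobi fields along $\gamma_i$ whose initial values and derivatives do not depend on $i$. Take a transit or round trip as in the hypothesis. The bi-Jacobi field with initial values
$$(X,W,B,P)=\big(0,\ 0,\ Y_i(0)/v(0),\ Y_i'(0)\big)$$
has associated field $Y_i$. Its final values do not depend on $i$, because $d\Phi_1=d\Phi_2$. Neither do $Z_i(s(1))$ and $Z_i'(s(1))$. For a round trip this is because $s(1)=0$, and for a transit it follows by differentiating the equality of returns. Thus (5) yields
$$\int_0^1f'(s(t))\,dt=0,\qquad f=\langle Y_1,Z_1\rangle-\langle Y_2,Z_2\rangle.$$
Since $f(0)=0$, Lemma 3.6 gives $f=0$ on $[0,\infty)$. In case (a), this holds first for the geodesics of Step 1, and then for all by continuity.

*Step 3: local isometries.* Define $E_i:TU\to Q_i$ by $E_i(\xi)=\exp\xi$. The differential of $E_i$ evaluates a Jacobi field, with arbitrary initial data, at the end of the geodesic. So $E_i$ is a submersion, even in the presence of conjugate points, and Step 2 says that $E_1^*g_1=E_2^*g_2$. In particular, $\ker dE_1=\ker dE_2$. Near each $\xi\in TU$ we can therefore write $E_2=\phi_\xi\circ E_1$, for a unique germ $\phi_\xi$ of an isometry at $E_1(\xi)$.

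*Step 4: gluing.* Give the set of all germs of local isometries from $Q_1$ to $Q_2$ its sheaf topology. It is Hausdorff, since a local isometry of a connected open set is determined by its $1$-jet at one point. It carries a Riemannian metric for which the source and target maps $\pi_1,\pi_2$ are local isometries. The map $\xi\mapsto\phi_\xi$ is continuous.

Fix $p\in U$, and let $\mathcal M$ be the component containing the identity germ at $p$. The geodesics of $\mathcal M$ from this germ are $t\mapsto\phi_{t\xi}$ with $\xi\in T_pU$, and they exist for all $t$. By the Hopf–Rinow theorem, $\mathcal M$ is complete and each of its points is some $\phi_\xi$. Hence both maps $\pi_i:\mathcal M\to Q_i$ are coverings.

If $E_1(\xi)$ or $E_2(\xi)$ lies in $U$, equality of returns gives $E_1=E_2$ near $\xi$, so $\phi_\xi$ is an identity germ. Each point of $U$ thus has exactly one preimage under each $\pi_i$. Both coverings have one sheet, and $\pi_2\circ\pi_1^{-1}$ is the required isometry. $\square$

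This leads to our first main result. Its hypothesis on $Q_1$ holds for every compact manifold.

**Theorem 3.8.** *Let $U_i\subset Q_i$ be non-empty open sets, and let $\psi:U_1\to U_2$ be a diffeomorphism such that*
$$S_{1,T}(\xi,\eta)=S_{2,T}(d\psi\,\xi,d\psi\,\eta)\qquad\text{for all }\xi,\eta\in TU_1,\ 0<T<T_0.$$
*Suppose that $Q_1\setminus U_1$ has finite volume, or that $Q_1$ is a Hadamard manifold. Then $\psi$ extends to an isometry $\Psi:Q_1\to Q_2$ with $V_1=V_2\circ\Psi$.*

*Proof:* By (1) and Lemma 3.2(a), $d\psi$ preserves $c^\epsilon$ for all small $\epsilon\ge0$. For zero vectors,
$$c(0_x,0_y)=6\,d(x,y)^2.$$
Indeed, any admissible curve satisfies $d(x,y)\le\int_0^1(\frac12-t)\frac d{dt}\|\dot q\|\,dt\le(J^0(q)/6)^{1/2}$. Equality holds on a minimizing geodesic with $s=d(x,y)(3t^2-2t^3)$. So $\psi$ is an isometry, and we use it to identify $U_1=U_2=U$. The systems have the same returns, because $c(\xi,\eta)=0$ exactly when the time-one geodesic flow takes $\xi$ to $\eta$.

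Let $q$ be a transit in $Q_1$ with both ends in $U$ or, in the Hadamard case, a round trip starting in $U$. It is regular by Proposition 3.5. By Lemma 3.2(c), each nearby cubic in $Q_1$ is a minimizer, and $c_1=c_2$ is smooth at its end velocities. By Lemma 3.2(b), the minimizer in $Q_2$ with those end velocities has the same initial and final jets. Thus $\Phi_1=\Phi_2$ near $\hat q(0)$, and Proposition 3.7 gives $\Psi$.

By Lemma 3.2(a), the function $V_1-V_2\circ\Psi$ has zero time average along each such $q$. By Lemma 3.6, and by recurrence in the finite-volume case, it vanishes along almost every geodesic ray from $U$. Continuity and completeness show that it vanishes on $Q_1$. $\square$

The first-order analogue of this theorem is false. If $V$ vanishes on a ball $U\subset\mathbb R^n$, the minimum of $\int_0^T(\frac12\|\dot q\|^2+V)\,dt$ between $x,y\in U$ is $\|x-y\|^2/2T$, whatever $V\ge0$ is outside $U$.

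If we observe critical points instead of minimal costs, no hypothesis on $Q_1$ is needed. Following [4, 8], let $\operatorname{biexp}^T_\xi(y,z)=\dot q(T)$, where $q$ is the modified cubic with initial jet $(\xi,y,z)$, provided it exists up to time $T$.

**Theorem 3.9.** *Let non-empty open subsets of $Q_1$ and $Q_2$ be identified by an isometry and called $U$. Suppose that for every jet $(\xi,y,z)$ over $U$ and every $0<T<T_0$, whenever $\operatorname{biexp}^T_\xi(y,z)$ is defined and lies in $TU$ for one system, it is defined and has the same value for the other. Then the identity of $U$ extends to an isometry $\Psi:Q_1\to Q_2$, and $V_1-V_2\circ\Psi$ is constant.*

*Proof:* Consider cubics in $Q_1$ and $Q_2$ with a common initial jet over $U$. Suppose that both exist on $[0,1]$ and that one of them ends in $U$. For small $\epsilon>0$, the solutions of (2) with this jet exist slightly beyond $t=1$, and one of them lies in $U$ for $t$ near $1$. Rescaling time by $\epsilon^{1/4}$ turns them into modified cubics, so by hypothesis they coincide near $t=1$. Their final jets therefore agree, and by continuity they also agree for $\epsilon=0$.

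This applies to geodesics ending in $U$, and to all cubics near a round trip starting in $U$. Proposition 3.7(b) gives $\Psi$.

Now fix the initial jet of a round trip, and differentiate the final jet in $\epsilon$ at $0$. From (4) with $\lambda=1$, and $K\gamma'=0$, we get
$$\langle P(1),\gamma'\rangle=-\int_0^1(V\circ\gamma)'(s(t))\,dt.$$
The left side is the same for both systems. By Lemma 3.6(b), $V_1-V_2\circ\Psi$ is constant along every geodesic from a fixed point of $U$, and hence on $Q_1$. $\square$

### 3.4 Recovery from a single point

When $U$ shrinks to a point, we only observe bi-Jacobi fields that vanish at both ends. On a Hadamard manifold, Abel's equation is then replaced by a Volterra equation whose kernel depends on the unknown curvature. We need a uniqueness result for such equations.

**Lemma 3.10.** *Let $0\le L_0<b$. Let $f:[0,b]\to\mathbb R^d$ be continuous, with $f=0$ on $[0,L_0]$ and $f(s)=O(s^m)$ as $s\to0$ for every $m$. Let $k$ be a smooth matrix-valued function on $[L_0,b]\times[0,1]$, with $k(L,1)$ injective for all $L$. If*
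$$\int_0^1k(L,u)f(Lu)\sqrt{1-u}\,du=0\qquad\text{for }L_0<L\le b,$$
*then $f=0$.*

*Proof:* After multiplying by a smooth left inverse, we may assume that $k(L,1)=I$. Write the equation as $\int_{L_0}^Lk(L,s/L)f(s)\sqrt{L-s}\,ds=0$. Multiply it by $(x-L)^{-1/2}$ and integrate over $L_0<L<x$. With the substitution $L=s+\tau(x-s)$, this gives
$$\int_{L_0}^x(x-s)h(x,s)f(s)\,ds=0,\qquad h(x,s)=\int_0^1k(L,s/L)\sqrt{\frac{\tau}{1-\tau}}\,d\tau.$$
Here $h(x,x)=\frac\pi2I$. For $m=1,2$ we have $\|\partial_L^m[k(L,s/L)]\|\le CL^{-m}$. Since $L\ge\tau x$, it follows that $\|\partial_x^mh\|\le Cx^{-m}$. Differentiating the equation twice in $x$, we obtain
$$\|f(x)\|\le\frac Cx\int_0^x\|f(s)\|\,ds.$$
So $x^{-C}\int_0^x\|f\|\,ds$ is nonincreasing. It tends to $0$ as $x\to0$, and therefore vanishes. $\square$

To verify the injectivity hypothesis, we will need slightly asymmetric round trips. For small real $\kappa$, let
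$$s(t)=L(1-t^2-\kappa t^3),\qquad t_-\le t\le t_+,\tag{8}$$
where $t_\pm$ are the zeros of $1-t^2-\kappa t^3$ near $\pm1$. The turning time is now $t=0$. For $\kappa=0$, this is a round trip up to an affine change of time.

**Lemma 3.11.** *Suppose that $K\le0$ along $\gamma$, and fix $L>0$. For all sufficiently small $\kappa\ne0$, every $w\in\mathbb R^n$ equals $W(0)$ for some bi-Jacobi field along (8) with $X(t_-)=X(t_+)=0$.*

*Proof:* Let $H$ be the matrix bi-Jacobi field with $(X,W,B,P)(0)=(0,0,2I,0)$. It suffices to show that
$$N(\kappa)=H(t_+)-H(t_-)$$
is invertible. Indeed, start from any bi-Jacobi field with $W(0)=w$. Add a combination of the columns of $H$ to arrange $X(t_+)=X(t_-)$. Then subtract $Z\circ s$, where $Z$ is a Jacobi field with $Z(0)=X(t_\pm)$. Neither operation changes $W(0)$.

We prove invertibility by continuing $N$ to imaginary $\kappa$. The Jacobi field associated with $H$ is zero, so
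$$v\ddot H-a\dot H+(j+v^3K)H=0.$$
When $K=0$, this equation has the solution $t^2$. Writing $H=t^2M$, with $M(0)=I$, gives $\frac d{dt}(t^4\dot M/v)+vt^4KM=0$. On each side of $t=0$, use the variable $r=t^2+\kappa t^3\in[0,1]$, with inverse $\tau_\pm(r)$. Then $M_\pm=M\circ\tau_\pm$ satisfies
$$M_\pm(r)=I-L^2\int_0^r\!\!\int_0^\rho\Big(\frac{\tau_\pm(\sigma)}{\tau_\pm(\rho)}\Big)^4K(L-L\sigma)\,M_\pm(\sigma)\,d\sigma\,d\rho,\tag{9}$$
and $N=\tau_+(1)^2M_+(1)-\tau_-(1)^2M_-(1)$.

We have $\tau_\pm(r)=\theta(\pm\kappa\sqrt r)/\kappa$, where $\theta(z)=z+O(z^2)$ solves $\theta^2+\theta^3=z^2$. This equation has multiple roots only for $z^2=4/27$ and for $z=0$. Near $z=0$, all three roots are holomorphic in $z$. So $\theta(z)/z$ extends holomorphically and without zeros to the strip $|\operatorname{Re}z|<2/\sqrt{27}$. Solving (9) by its Neumann series extends $N$ holomorphically to the same strip.

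For $y>0$, the polynomial $\theta^3+\theta^2+y^2$ has one real root and two nonreal roots. By continuity from $y=0$, the nonreal ones are $\theta(\pm iy)$, with $\theta(iy)$ in the upper half-plane. Hence $\theta(\pm iy)\sim y^{2/3}e^{\pm i\pi/3}$ as $y\to\infty$, and $|\theta(\pm iy)|$ is comparable to $\min(y,y^{2/3})$ on $(0,\infty)$.

For $\kappa=iy$ and $\sigma\le\rho$, the fourth power in (9) is therefore uniformly bounded. As $y\to\infty$, it tends to $(\sigma/\rho)^{4/3}$ for both signs. Dominated convergence in the Neumann series shows that $M_+$ and $M_-$ have a common limit $M_\infty$, which solves (9) with this limiting kernel.

For $u=M_\infty u_0$ we have $(r^{4/3}u_r)_r=-L^2r^{4/3}Ku$. Thus $r^{4/3}\langle u,u_r\rangle$ starts at $0$ and is nondecreasing. So $\|u(1)\|\ge\|u_0\|$, and $M_\infty(1)$ is invertible. Since
$$\tau_-(1)^{-2}N(iy)\longrightarrow(e^{4\pi i/3}-1)\,M_\infty(1),$$
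the holomorphic function $\det N$ is not identically zero. It therefore has no zeros in a punctured neighborhood of $0$. $\square$

We can now solve the inverse problem at a point.

**Theorem 3.12.** *Let $Q_1$ and $Q_2$ have nonpositive sectional curvature, and let $Q_1$ be compact or simply connected. Let $\ell:T_{p_1}Q_1\to T_{p_2}Q_2$ be a linear isometry such that*
$$S_{1,T}(\xi,\eta)=S_{2,T}(\ell\xi,\ell\eta)\qquad\text{for all }\xi,\eta\in T_{p_1}Q_1,\ 0<T<T_0.$$
*Then there is an isometry $\Psi:Q_1\to Q_2$ with $\Psi(p_1)=p_2$, $d\Psi_{p_1}=\ell$ and $V_1=V_2\circ\Psi$.*

*Proof:* Identify both tangent spaces with $\mathbb R^n$ so that $\ell$ is the identity, and write $\exp_i$ for the exponential map at $p_i$. As before, $c_1^\epsilon=c_2^\epsilon$ on $\mathbb R^n\times\mathbb R^n$ for small $\epsilon\ge0$. The zero set of $c$ shows that the two manifolds have geodesic loops at $p_i$ with the same initial and final velocities.

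Suppose that a pair of end velocities has a regular minimizer in each manifold. By Lemma 3.2, the gradient of $c_i$ on $\mathbb R^n\times\mathbb R^n$ near this pair is $(-D\dot q(0),D\dot q(1))$. Its Hessian is the map
$$(W(0),W(1))\longmapsto(-B(0),B(1)),\tag{10}$$
defined by the bi-Jacobi fields with $X(0)=X(1)=0$. Hence (10) is symmetric, and it is the same for both manifolds.

*The compact case.* Let $w\ne0$ satisfy $\exp_iw=p_i$, and put $L=\|w\|$. Fix a transit parametrization of the two geodesic loops. Bi-Jacobi fields vanishing at both ends, with common values of $W(0)$ and $W(1)$, have associated fields $Y_1,Y_2$ with common end values, by (10). Integrating (6) gives
$$\frac{\langle W(1),Z_i(L)\rangle}{v(1)}-\frac{\langle W(0),Z_i(0)\rangle}{v(0)}=\int_0^1\frac{\langle Y_i,Z_i\rangle}{v^2}\,dt.$$
The end values of $Z_i$ are arbitrary. So the linear map $(W(0),W(1))\mapsto Y_i$ is injective, and hence onto.

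It follows that, whenever $Y_1,Y_2$ have common end values and $Z_1,Z_2$ have common end values, the right side is independent of $i$ for every transit. Lemma 3.6(a) gives $\langle Y_1,Z_1\rangle=\langle Y_2,Z_2\rangle$ on $[0,L]$. Taking $Y_i(0)=0$ and differentiating at $0$, we also get $Y_1'(0)=Y_2'(0)$. Jacobi fields vanishing at $0$ compute $d\exp_i$, so
$$\exp_1^*g_1=\exp_2^*g_2\ \text{ along the segment }[0,w],\qquad (d\exp_1)_w=(d\exp_2)_w.$$

Every point of $\mathbb R^n$ is within Euclidean distance $\operatorname{diam}Q_1$ of $\exp_1^{-1}(p_1)$. These segments are therefore dense, and the two pulled-back metrics coincide. The deck transformation of $\exp_i$ taking $0$ to $w$ is the isometry with differential $(d\exp_i)_w^{-1}$ at $0$. So the deck groups coincide, and $\Psi\circ\exp_1=\exp_2$ defines an isometry. By Lemmas 3.2(a) and 3.6(a), $V_1=V_2\circ\Psi$ along all geodesic loops at $p_1$, and hence everywhere.

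*The simply connected case.* There is no nonconstant geodesic loop at $p_1$, and hence none at $p_2$. So both manifolds are Hadamard. Fix a unit vector in $\mathbb R^n$, and let $\Delta(s)=K_1(s)-K_2(s)$ along the corresponding geodesics, using parallel frames that agree at $s=0$. We show that $\Delta=0$ on $[0,\infty)$.

*Step 1: an integral equation.* Use the parametrization (8). By Proposition 3.5 and Lemma 3.2(c), after an affine change of time it gives a regular minimizer in both manifolds, provided $(L,\kappa)$ is near a point $(L_0,0)$ with $L_0>0$. Let $X_1,X_2$ be any bi-Jacobi fields vanishing at $t_\pm$, one in each manifold. Using (4) and $vB_i-aW_i=Y_i-jX_i$, we compute
$$\begin{aligned}&\frac d{dt}\big(\langle B_1,W_2\rangle-\langle W_1,B_2\rangle-\langle P_1,X_2\rangle+\langle X_1,P_2\rangle\big)\\&\qquad=v\big(\langle\Delta X_1,Y_2\rangle+\langle\Delta Y_1,X_2\rangle-j\langle\Delta X_1,X_2\rangle\big).\end{aligned}$$
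The left side integrates to zero, because (10) is symmetric and common to both manifolds.

Fix $\kappa$. For a constant symmetric matrix $A$, put
$$F(L,t)A=L^{-1}\big(\langle AX_1,Y_2\rangle+\langle AY_1,X_2\rangle-j\langle AX_1,X_2\rangle\big).$$
We regard this as a bilinear form in the boundary values $(W_1(t_-),W_1(t_+))$ and $(W_2(t_-),W_2(t_+))$. Thus $F(L,t)$ is a linear map between fixed finite-dimensional spaces. Each of $v,a,j$ contains the factor $L$, so $F$ is smooth wherever the boundary value problems for $X_1,X_2$ are uniquely solvable. This includes $L=0$, where (4) reduces to $d^4X/dt^4=0$.

In the coordinate $x=t\sqrt{1+\kappa t}\in[-1,1]$ we have $s=L(1-x^2)$ and $v\,dt=-2Lx\,dx$. A smooth function that is even in $x$ is a smooth function of $x^2$ and the remaining variables [18]. Hence
$$F(L,t(x))-F(L,t(-x))=x\,k(L,1-x^2)$$
for a smooth $k$. With $u=1-x^2$, our identity becomes
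$$\int_0^1k(L,u)\,\Delta(Lu)\,\sqrt{1-u}\,du=0.\tag{11}$$
At $t=0$ we have $v=0$, $\frac d{dt}Y_i(s(t))=0$ and $Y_i-jX_i=2LW_i$. Therefore
$$k(L,1)A=2\,\partial_tF(L,0)A=8\langle AW_1(0),W_2(0)\rangle.\tag{12}$$
So $k(L,1)$ is injective as soon as $W_1(0)$ and $W_2(0)$ can both be prescribed arbitrarily.

*Step 2: behavior at $s=0$.* Take $\kappa=0$. At $L=0$, choose $X_i=t(1-t^2)e_i$ with arbitrary $e_i\in\mathbb R^n$. Then $W_i(0)=e_i$, and $Y_i/L$ extends to $(2+6t^2)e_i$. For these boundary values,
$$k(0,u)A=8u(4-3u)\langle Ae_1,e_2\rangle.$$
In particular, $k(0,1)$ is injective. Suppose that $\Delta(s)=s^m\Delta_m+O(s^{m+1})$. Dividing (11) by $L^m$ and letting $L\to0$ gives
$$\Delta_m\int_0^1u^{m+1}(4-3u)\sqrt{1-u}\,du=0.$$
The integral is positive. By induction, $\Delta$ vanishes to infinite order at $0$.

*Step 3: continuation.* Suppose that $L_0=\sup\{L\ge0:\Delta=0\text{ on }[0,L]\}$ is finite. If $L_0=0$, take $\kappa=0$. If $L_0>0$, take $\kappa\ne0$ so small that Step 1 and Lemma 3.11 apply at $L_0$ in both manifolds. In either case $k(L_0,1)$ is injective, by Step 2 or by (12). For some $b>L_0$, equation (11) then holds on $(L_0,b]$, and $k(L,1)$ is injective on $[L_0,b]$. Lemma 3.10 gives $\Delta=0$ on $[0,b]$, a contradiction.

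The Jacobi equations thus agree along all corresponding rays from $p_1$ and $p_2$. So $\Psi=\exp_2\circ\exp_1^{-1}$ is an isometry. Applying Lemmas 3.2(a) and 3.6(b) to round trips gives $V_1=V_2\circ\Psi$. $\square$

The last step can be made explicit, and it requires no knowledge of the metric away from the base point.

**Corollary 3.13.** *Let $Q$ be a Hadamard manifold and $e\in T_pQ$ a unit vector. For $r>0$,*
$$V(\exp_pre)=\frac2\pi\,\frac d{dr}\int_0^r\sqrt{\frac{L}{r-L}}\;m(L)\,dL,\qquad m(L)=\lim_{T\downarrow0}\frac1T\Big(S_T\Big(\frac{4Le}T,-\frac{4Le}T\Big)-\frac{32L^2}{T^3}\Big).$$

*Proof:* The round trip of depth $L$ is the unique minimizer of $J^0$ with its end velocities, and its action is $32L^2$. By (1) and Lemma 3.2(a), $m(L)$ is the time average of $V$ along it. Now apply (7). $\square$

## 4 Conclusion

The costs of optimal manoeuvres that begin and end in a small open set determine a compact Riemannian manifold and its artificial potential. In nonpositive curvature, one point suffices for compact and for simply connected manifolds. The bi-exponential map over a small open set determines every complete connected manifold. All three results rest on the fact that many cubics follow the same geodesic at different speeds, so that their time averages can be inverted one geodesic at a time.

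The proofs use arbitrarily short durations and arbitrarily large velocities. We do not know whether a single duration $T$ suffices when $V$ is unknown, or whether Theorem 3.8 holds for every complete connected manifold.
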